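# The Exact Price of a Robust Prune

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Luo and Sellke (2024) extended the Law of Robustness to pruned networks. They showed that fitting $n$ noisy samples in dimension $d$ forces a Lipschitz constant of order $\sqrt{nd/p_{\rm eff}}$, where $p_{\rm eff}$ counts the surviving weights and the information that the mask holds about the data. They left open the optimal trade-off and whether a pruning algorithm can reach it. We answer both questions for Gaussian covariates with independent labels. For random signs, with $p_{\rm eff}$ in nats and $d+n\log(nd)\ll p_{\rm eff}=O(nd)$, the smallest Lipschitz constant at vanishing training error is
$$(1+o(1))\sqrt{\frac{2}{1-e^{-2p_{\rm eff}/(nd)}}}.$$
We find the corresponding threshold for every bounded label distribution, training error, success probability, and division of the budget between mask and weights. The lower bound exceeds what isoperimetry alone can give, and comes from the Blaschke–Santaló inequality. We also strengthen the earlier theorem under its own hypotheses. Finally, on a random maxout network of polynomial size, SNIP reaches the optimal constant from one gradient at initialization when $p_{\rm eff}\ll nd$.

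## 1. Introduction

Pruning lowers the cost of a neural network by forcing most of its weights to zero. The resulting sparse model can keep what it learns in two places:

1. *In the weights* that survive, as a dense model does.
2. *In the mask*, since the choice of surviving weights may depend on the data.

Bubeck and Sellke (2021) proved that fitting noise with a bounded Lipschitz constant takes about $nd$ parameters. Kumar, Luo and Sellke (2024), henceforth KLS, showed that both kinds of storage count toward this total. They proposed this as the reason that lottery tickets (Frankle and Carbin, 2019) are hard to find at initialization (Frankle et al., 2021): a mask chosen that early should know little about the data.

Their theorem is a necessary condition, tight only up to a large factor that depends on the confidence level. Such factors matter here. A mask keeping $s$ of $p$ weights holds at most $s\log(ep/s)$ nats, so at practical sparsities the effect being measured is itself a modest factor. We therefore determine the trade-off with its leading constant, and ask which pruning methods attain it.

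## 2. Related Work

**Laws of robustness.** Bubeck, Li and Nagaraj (2021) conjectured the law for two-layer networks. Bubeck and Sellke (2021) proved it for Lipschitz-parametrized classes, with a factor $\epsilon/\sigma$ that is weakened to $\epsilon$ in the masked version of KLS, our closest predecessor. Later work treats Bregman losses (Das et al., 2025), unbounded weights in two layers (Shmalo, 2026), and log-concave, heterogeneous or dependent covariates (Peter, 2026a,b). These results concern the order of the Lipschitz constant. We know of no earlier determination of its asymptotic value.

**Pruning at initialization.** SNIP (Lee et al., 2019) keeps the weights to which the initial loss is most sensitive. KLS give an example that meets their bound in order of magnitude by searching among exponentially many neurons. We analyze SNIP itself, on a maxout network (Goodfellow et al., 2013) of polynomial size.

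**Santaló inequalities.** We use the functional Santaló inequality of Ball and of Artstein-Avidan, Klartag and Milman (2004), in the form of Lehec (2009). It is known to improve concentration for centered sets; see Fathi (2018) and Fradelizi et al. (2023). Lemma A.2 is a variant of those results. Our new step is to show that permutation symmetry of the sample supplies the centering, with no symmetry assumption on the predictor.

**Information and compression.** Changing measure by an information density is standard in generalization theory (Hellström and Durisi, 2020). Our function $\psi_L$ is a rescaling of the rate found by Ingber, Courtade and Weissman (2015) for similarity queries on one compressed Gaussian vector, and our codebook uses spherical codes as theirs does. Describing a vector by its largest random projections is an idea from Venkataramanan et al. (2014) and No and Weissman (2016).

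## 3. Contributions

- Under the hypotheses of KLS, we prove a stronger law in terms of the information in the realized mask. Its confidence term is an additive $\log(1/\delta)$, it restores the factor $1/\sigma$, and its leading constant is optimal (Theorem 5.2).
- We go beyond the isoperimetric constant for mixtures of Lipschitz images of Gaussians (Theorem 5.3). For Gaussian covariates with independent labels we obtain the exact trade-off (Theorem 5.5).
- We show that SNIP can attain this trade-off, with a mask whose information is of the largest possible order (Theorem 6.1).

## 4. Informally Stated Results & Implications

We first recall the result to be improved. Write $\mathrm{err}(f)=\frac1n\sum_i(f(x_i)-y_i)^2$, and let $\sigma^2$ be the noise level.

**Theorem 4.1 (KLS, informal).** *For mixtures of $c$-isoperimetric covariates, with probability $1-\delta$, an output with $\mathrm{err}(f)\le\sigma^2-\epsilon$ satisfies*
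$$\mathrm{Lip}(f)\ge\frac{\epsilon}{1152\sqrt c}\sqrt{\frac{nd\,\delta}{p_{\rm eff}+\frac\delta2\log\frac4\delta}},\qquad p_{\rm eff}=I(\mathbf m;\mathcal D)+\mathbb E\|\mathbf m\|_1\log_2\Big(1+\frac{60WJ}{\epsilon}\Big).$$

Here $W$ bounds the diameter of the weight set and $J$ bounds the sensitivity of $f$ to its weights. From now on, logarithms are natural.

**Theorem 4.2 (Informal, Exact Law of Robustness).** *Take Gaussian covariates and random sign labels. Consider all function classes and learners that keep $s$ weights, use at most $I$ nats of mask information, and reach training error $\Delta<1$ with probability $q$. The least Lipschitz constant they can achieve is*
$$(1+o(1))\,(1-\sqrt\Delta)\sqrt{\frac{2}{1-e^{-2P/(nd)}}},\qquad P=\frac Iq+s\log(WJ).$$

For $P\ll nd$ and $\Delta=0$, this is $\sqrt{nd/P}$ with constant exactly one.

**Why isoperimetry falls short.** Concentration charges $d/(2L^2)$ nats for moving an $L$-Lipschitz function one unit from its mean at one sample. It treats positive and negative samples separately. To pay only this price for both, the two classes would have to be displaced in opposite directions. The mean of a large random class is close to zero, which rules this out. The best remaining choice is to use orthogonal directions, and that doubles the price.

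### 4.1 Interpretation of $P$

A weight is worth $\log(WJ)$ nats of mask information, and the two can be exchanged at this rate along the whole frontier. The success probability multiplies only the information term. A learner can save mutual information by giving up on some runs, but it cannot save weights that way. Theorem 4.1 does not distinguish these two effects.

## 5. Theoretical results

### 5.1 Preliminaries

A measure is *$c$-isoperimetric* if $\mathbb P(|h-\mathbb Eh|\ge t)\le2e^{-dt^2/(2cL^2)}$ for every bounded $L$-Lipschitz $h$ and every $t\ge0$. Our other geometric input is the following.

**Lemma 5.1 (Lehec, 2009, Theorem 2).** *Let $F,G\ge0$ be Borel functions on $\mathbb R^N$ with $F(u)G(v)\le e^{-\langle u,v\rangle}$ for all $u,v$. If $F$ has barycenter $0$, then $\int F\int G\le(2\pi)^N$.*

### 5.2 Notation

The data $\mathcal D=(x_i,y_i)_{i\le n}$ are i.i.d. in $\mathbb R^d\times[-1,1]$. The assumptions of KLS are:

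- **A1.** The covariate law is a mixture of $c$-isoperimetric measures $\mu_1,\dots,\mu_k$.
- **A2.** $\sigma^2=\mathbb E\,\mathrm{Var}[y\mid x]>0$.

Sample $i$ comes from component $\ell_i$, and its label is drawn given $x_i$ alone. Put $z_i=y_i-\mathbb E[y_i\mid x_i]$ and $\|v\|_n^2=\frac1n\sum_iv_i^2$.

Each mask $\mathbf m\in\{0,1\}^p$ determines a class $\mathcal F_{\mathbf m}$. A learner is a randomized map from $\mathcal D$ to a mask $\mathbf m$ and a function $f\in\mathcal F_{\mathbf m}$. Let $N_\eta(\mathbf m)$ be the largest number of functions in $\mathcal F_{\mathbf m}$ at pairwise sup-distance greater than $\eta$. Clipping to $[-1,1]$ increases none of $\mathrm{err}$, $\mathrm{Lip}$ and $N_\eta$, so in lower bounds all functions take values in $[-1,1]$.

The *realized effective parameter count* is
$$\hat p_\eta=\iota+\log N_\eta(\mathbf m),\qquad \iota=\log\frac{\mathbb P(\mathbf m\mid\mathcal D)}{\mathbb P(\mathbf m)}.$$
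Note that $\mathbb E\iota=I(\mathbf m;\mathcal D)$. In the setting of KLS, $\mathcal F_{\mathbf m}$ consists of functions $f_{\mathbf w}$ with $\mathbf w\in\mathcal W$ supported on $\mathbf m$, where
$$\mathrm{diam}(\mathcal W)\le W,\qquad\|f_{\mathbf w}-f_{\mathbf w'}\|_\infty\le J|\mathbf w-\mathbf w'|.\tag{1}$$
Comparing volumes then gives
$$\log N_\eta(\mathbf m)\le\|\mathbf m\|_1\log(1+2WJ/\eta).\tag{2}$$

### 5.3 Isoperimetric Setting

**Theorem 5.2.** *Assume A1 and A2. Let $\delta\in(0,1)$ and $0<\epsilon\le\sigma^2$ satisfy $8^3k\log(8k/\delta)\le n\epsilon^2$. Fix $L>0$ and $0<\eta\le\epsilon/64$, and set $\sigma_n^2=\sigma^2-k/n-\sqrt{8\log(4/\delta)/n}$. For any learner, with probability at least $1-\delta$, the conditions $\mathrm{Lip}(f)\le L$ and $\mathrm{err}(f)\le\sigma^2-\epsilon$ imply both*
$$\hat p_\eta+\log\frac8\delta\ge\frac{nd\,\epsilon^2}{10^4cL^2}\tag{3}$$
*and*
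$$\hat p_\eta+\log\frac8\delta+n\log\frac2\eta\ \ge\ (1-\eta)\frac{nd\,\big(\sigma_n-\sqrt{\mathrm{err}(f)}-\eta\big)^2}{2cL^2}\ \ge\ \frac{nd\,\epsilon^2}{13c\sigma^2L^2}.\tag{4}$$

Lemma A.1 shows that $\mathbb E(\hat p_\eta)_+\le\mathbb E\hat p_\eta+1$. So (2), (3) and Markov's inequality recover Theorem 4.1 up to absolute constants whenever $p_{\rm eff}\ge1$. We show below that the factor $1/2$ in (4) cannot be increased.

### 5.4 Main Result

Fix $L_0>\sqrt2$. The letter $C$ denotes positive constants depending only on $L_0$. For $L\ge L_0$ and $|t|\le2$, define
$$\psi_L(t)=-\frac12\log\Big(1-\frac{t^2}{2L^2}\Big).$$
This function is even, convex, $C/L^2$-Lipschitz, and at least $t^2/(4L^2)$.

**Theorem 5.3.** *Suppose each $\mu_\ell$ is the image of $\mathsf N(0,I_d/d)$ under a $1$-Lipschitz map. The labels are arbitrary. Fix $L\ge L_0$ and $\eta,\delta\in(0,1)$. For any learner, the following holds with probability at least $1-\delta-ne^{-\eta^2d/2}$. If $\mathrm{Lip}(f)\le L$, then every permutation $\pi$ with $\ell_{\pi(i)}=\ell_i$ for all $i$ satisfies*
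$$\hat p_\eta\ge d\sum_{i=1}^n\psi_L\big(f(x_i)-f(x_{\pi(i)})\big)-C\Big(\frac{\eta nd}{L^2}+\frac{kd}\eta+n\log\frac2\eta+\log\frac2\delta\Big).$$

For symmetric noise this doubles the leading term of (4), whatever the regression function.

**Corollary 5.4.** *Suppose also that $z_i$ is symmetric given $x_i$, that $kL^2=o(n)$, and that $L^2+\log n=o(d)$. If $\eta\to0$ slowly enough, then with probability $1-o(1)$,*
$$\mathrm{Lip}(f)\le L\implies\hat p_\eta\ge\frac{nd}{L^2}\Big(\big(\sigma-\sqrt{\mathrm{err}(f)}\big)_+^2-o(1)\Big).$$

To state the exact law, for distributions $\lambda,\nu$ on $[-1,1]$ define
$$\Phi_L(\lambda)=\sup_{V\sim\lambda,\ V'\sim\lambda}\mathbb E\,\psi_L(V-V'),$$
$$R_\nu(L,\Delta)=\inf\big\{\Phi_L(\mathrm{law}\,V):\ Y\sim\nu,\ |V|\le1,\ \mathbb E(V-Y)^2\le\Delta\big\}.$$
Both optimizations range over joint distributions.

**Theorem 5.5 (Exact Law of Robustness).** *Fix $\nu$, $\Delta\ge0$ and $q\in(0,1]$. Let $x_i\sim\mathsf N(0,I_d/d)$ and $y_i\sim\nu$ be independent. Let $n,d,WJ\to\infty$, with*
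$$L\ge L_0,\qquad L^2=o(n),\qquad L^2\log(nd)=o(d).$$
*Call a sequence of budgets $I\ge0$, $s\in\{1,2,\dots\}$ feasible if some class obeying (1) and some learner have $\|\mathbf m\|_1\le s$, $I(\mathbf m;\mathcal D)\le I$ and*
$$\mathbb P\big(\mathrm{Lip}(f)\le L,\ \mathrm{err}(f)\le\Delta+o(1)\big)\ge q-o(1).$$
*Put $P=I/q+s\log(WJ)$.*

*(a) If $(I,s)$ is feasible, then $P\ge nd\,R_\nu(L,\Delta)-o(nd/L^2)$.*

*(b) If $P\ge nd\,R_\nu(L,\Delta)+\theta nd/L^2$ for a fixed $\theta>0$, then $(I,s)$ is feasible.*

For $\Delta<\sigma^2$, taking $V'$ independent of $V$ gives $R_\nu\ge(\sigma-\sqrt\Delta)^2/(2L^2)$. The theorem therefore locates the threshold within a factor $1+o(1)$. The rate is explicit in the main cases.

**Lemma 5.6.** *Let $\Delta<\sigma^2$.*

1. *If $\nu$ has quantile function $Q$, then $R_\nu(L,0)=\int_0^1\psi_L(Q(u)-Q(1-u))\,du$.*
2. *If $\nu$ is uniform on $\{\pm1\}$, then $R_\nu(L,\Delta)=\psi_L(2-2\sqrt\Delta)$.*
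3. *If $\nu$ is symmetric about $0$ and $L\to\infty$, then $R_\nu(L,\Delta)=(1+o(1))(\sigma-\sqrt\Delta)^2/L^2$.*

Solving $P=ndR_\nu$ for $L$ in the second case gives Theorem 4.2.

### 5.5 Discussion

**The shape of the noise matters.** Let $y=1$ with probability $\alpha\le1/2$, and $y=-1$ otherwise. As $L\to\infty$,
$$R_\nu(L,0)=2\alpha\psi_L(2)=(1+o(1))\frac{\sigma^2}{2(1-\alpha)L^2}.$$
Per unit of variance, balanced noise costs twice as much to fit as rare label flips. Lemma B.2 attains this rate with a fixed finite class. Taking $\alpha$ small therefore shows that the constant $1/2$ in (4) is optimal under A1 and A2.

**Limitations.** The matching upper bound requires Gaussian covariates and independent labels. We do not determine the threshold for $L\le\sqrt2$, or when $L^2$ is comparable to $n$ or to $d/\log(nd)$. The classes in Theorem 5.5(b) are abstract codebooks, and their ambient dimension $p$ can be exponential. The next section gives an efficient neural construction for sign labels.

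## 6. An Optimal Prune at Initialization

**Setup.** Consider a difference of two maxout units over frozen random features $g_j\sim\mathsf N(0,I_d)$:
$$f(x)=\beta\Big(\max_{u\le N}\sum_{j\le M}a^+_{uj}\langle g_j,x\rangle-\max_{u\le N}\sum_{j\le M}a^-_{uj}\langle g_j,x\rangle\Big),\qquad M=d^3,\quad N=(nd)^5.$$
Initialize the $a^\pm_{uj}$ as independent uniform signs, and set $\beta=d^{-4}$. As in the example of KLS, the frozen layer is part of the function class. It has $d^4$ entries, which is negligible beside the surviving weights once $n\ge d^4$.

Given an integer $\kappa$, define $\tau$ by $\mathbb P(|\mathsf N(0,1)|\ge\tau)=\kappa/M$. Compute the gradient of $\mathcal L=\frac12\sum_i(y_i-f(x_i))^2$ once, at initialization, and use it twice:

1. *SNIP.* Keep the $s=2n\kappa$ weights with the largest scores $|a\,\partial\mathcal L/\partial a|$.
2. *Sign step.* Replace each surviving weight by $-\mathrm{sign}(\partial\mathcal L/\partial a)$, and reset $\beta=1/(\kappa\tau)$.

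**Theorem 6.1.** *Let $x_i\sim\mathsf N(0,I_d/d)$, with independent uniform sign labels. Suppose $n\le d^{O(1)}$ and $\log d\ll\kappa\le d$, and put $P=n\kappa\log(M/\kappa)$. With probability $1-o(1)$ over the data and initialization,*
$$\max_i|f(x_i)-y_i|=o(1),\qquad\mathrm{Lip}(f)\le(1+o(1))\sqrt{2+nd/P}.$$
*The effective parameter count satisfies $I(\mathbf m;\mathcal D\mid\mathrm{init})+s\log2\le(1+o(1))P$. If $d\ll P\ll nd$, then $I(\mathbf m;\mathcal D\mid\mathrm{init})=(1+o(1))P$.*

**Takeaways.** With $z=2P/(nd)$, the ratio of this Lipschitz bound to the optimum is $\sqrt{(1+1/z)(1-e^{-z})}$. The ratio tends to one as $z\to0$ and never exceeds $1.14$.

For $d\ll P\ll nd$, the mask holds $\Theta(s\log d)$ nats, the largest order possible at this network size. By (3), any data-independent mask with $s$ binary weights needs a Lipschitz constant $\Omega(\sqrt{\log d})$ times larger. Thus pruning at initialization does not by itself limit the information in a mask. An explanation of its empirical failures must also use properties of the architecture or the data.

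## Impact Statement

This work is theoretical. Its constructions are designed to memorize noise and are not recommendations for practice. They do show that a sparsity pattern can reveal much about a training set before any weight has been trained.

## A. Proofs of the Lower Bounds

### A.1 From a fixed function to a learner

**Lemma A.1.** *For each $L$-Lipschitz $h:\mathbb R^d\to[-1,1]$, let $Z_h\ge0$ be a function of the data and of the latent variables generating them, with $\mathbb EZ_h\le1$. With probability at least $1-\delta$, if $\mathrm{Lip}(f)\le L$ then some such $h$ satisfies*
$$\|h-f\|_\infty\le\eta,\qquad\log Z_h\le\hat p_\eta+\log(1/\delta).$$
*Moreover, $\mathbb E\iota_-\le1$.*

*Proof.* Masks with $N_\eta=\infty$ can be ignored. For every other mask $m$, fix a maximal $\eta$-separated set $\mathcal N_m$ of $L$-Lipschitz members of $\mathcal F_m$. It is an $\eta$-net of those members and has at most $N_\eta(m)$ elements. Let $\bar Z_m$ be the average of $Z_h$ over $\mathcal N_m$, or zero if this set is empty.

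The learner sees only $\mathcal D$, so
$$\mathbb E\big[e^{-\iota}\bar Z_{\mathbf m}\big]\le\sum_m\mathbb P(m)\,\mathbb E\bar Z_m\le1.$$
Markov's inequality now bounds $Z_h$ for all $h\in\mathcal N_{\mathbf m}$ at once. Similarly $\mathbb Ee^{-\iota}\le1$, so $\mathbb P(\iota\le-t)\le e^{-t}$ and $\mathbb E\iota_-\le1$. ∎

### A.2 Proof of Theorem 5.2

For fixed $h$, put $U_i=\sqrt{d/c}\,\big(h(x_i)-\mathbb E^{\mu_{\ell_i}}h\big)/L$. These variables are i.i.d. Integrating their tail bound gives
$$\mathbb Ee^{\theta U_i^2/2}\le\frac{1+\theta}{1-\theta},\qquad0\le\theta<1.\tag{5}$$

*Proof of (3).* We use the reduction of Bubeck and Sellke, as recorded in Lemmas A.1 and A.2 of KLS. Outside an event of probability $(2k+2)e^{-n\epsilon^2/(8^3k)}\le\delta/2$, every $[-1,1]$-valued $f$ with $\mathrm{err}(f)\le\sigma^2-\epsilon$ satisfies
$$\frac1n\sum_iz_i\big(f(x_i)-\mathbb E^{\mu_{\ell_i}}f\big)\ge\frac\epsilon8.$$
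Replacing $f$ by $h$ with $\|h-f\|_\infty\le\eta$ loses at most $4\eta\le\epsilon/16$. Hence $\sum_iz_iU_i\ge nt$, where $t=\epsilon\sqrt{d/c}/(16L)$.

Next, $\mathbb Ee^{\lambda z_iU_i}\le e^{9\lambda^2}$ for all $\lambda\ge0$ (compare Peter, 2026a). For $\lambda\le1/2$, apply Hoeffding's lemma given $(x_i,\ell_i)$, followed by (5) with $\theta=\lambda^2$. For $\lambda>1/2$, use $\lambda z_iU_i\le4\lambda^2+U_i^2/4$ and (5) with $\theta=1/2$.

Apply Lemma A.1 at level $\delta/8$ to $Z_h=\exp(\lambda\sum_iz_iU_i-9n\lambda^2)$ with $\lambda=t/18$. The resulting $h$ has $\log Z_h\ge nt^2/36$, which gives (3).

*Proof of (4).* Let $\hat\sigma$ be the $\|\cdot\|_n$-distance from $y$ to the vectors that are constant on each component. The centered labels $y_i-\mathbb E[y_i\mid\ell_i]$ have second moment at least $\sigma^2$. Given the $\ell_i$, they are independent with variances at most one. Their projection onto those vectors therefore has expected squared $\|\cdot\|_n$-norm at most $k/n$. Thus $\mathbb E\hat\sigma^2\ge\sigma^2-k/n$.

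Since $\hat\sigma^2=\min_{b\in[-1,1]^k}\frac1n\sum_i(y_i-b_{\ell_i})^2$, changing one sample moves it by at most $4/n$. McDiarmid's inequality gives $\hat\sigma\ge\sigma_n$ with probability at least $1-\delta/4$.

By (5), we may apply Lemma A.1 at level $\delta/8$ to
$$Z_h=(\eta/2)^n\exp\Big(\frac{1-\eta}2\sum_iU_i^2\Big).$$
For the resulting $h$, the triangle inequality gives $L\sqrt{c/d}\,\|U\|_n\ge\hat\sigma-\sqrt{\mathrm{err}(f)}-\eta$. The sample size condition implies $\sigma_n^2\ge\sigma^2-\epsilon/7$, so
$$\sigma_n-\sqrt{\mathrm{err}(f)}-\eta\ge\frac{3\epsilon}{7\sigma}-\frac\epsilon{64}\ge0.41\,\frac\epsilon\sigma.$$
Both inequalities in (4) follow. The failure probabilities sum to at most $\delta$. ∎

### A.3 A two-set inequality

Let $\gamma$ be the standard Gaussian measure on $(\mathbb R^d)^n$.

**Lemma A.2.** *Let $A,A'$ be bounded Borel sets of positive measure, with $\gamma$-barycenters $b,b'$. Suppose that $\rho_1,\dots,\rho_n>0$ satisfy*
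$$2\langle\xi_i,\xi_i'\rangle\le\rho_i\big(|\xi_i|^2+|\xi_i'|^2\big)\quad\text{for all }\xi\in A,\ \xi'\in A',\ i\le n.$$
*Then $\gamma(A)\gamma(A')\le\big(\prod_i\rho_i^d\big)\exp\big(-\sum_i\langle b_i,b_i'\rangle/\rho_i\big)$.*

*Proof.* Let $\Lambda$ multiply the $i$-th block by $1/\rho_i$. Define
$$F(\xi-b)=e^{-|\xi|^2/2}\mathbf 1_A(\xi),\qquad G(\Lambda\xi')=e^{-|\xi'|^2/2+\langle b,\Lambda\xi'\rangle}\mathbf 1_{A'}(\xi').$$
The function $F$ has barycenter $0$, and the hypothesis gives $F(\xi-b)G(\Lambda\xi')\le e^{-\langle\xi-b,\Lambda\xi'\rangle}$. Lemma 5.1 yields
$$\gamma(A)\,\det\Lambda\int_{A'}e^{\langle b,\Lambda\xi'\rangle}\,d\gamma(\xi')\le1.$$
By Jensen's inequality, the integral is at least $\gamma(A')e^{\langle b,\Lambda b'\rangle}$. ∎

### A.4 Proof of Theorem 5.3

Condition on the $\ell_i$. Write $x_i=T_{\ell_i}(\xi_i/\sqrt d)$, where $\xi\sim\gamma$ and each $T_\ell$ is $1$-Lipschitz. Call a permutation *admissible* if it preserves components. Divide $[-1,1]$ into $K=\lceil1/\eta\rceil$ equal intervals, and let $\Gamma$ be the set of their midpoints. Rounding to $\Gamma$ moves a number by at most $\eta$.

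**A good set.** Each $v\in\Gamma^n$ partitions the samples into at most $kK$ groups, according to the value of $(\ell_i,v_i)$. Let $\Pi_v$ replace each $\xi_i$ by its group average. This is an orthogonal projection of rank at most $kKd$. Put $B=2kKd+4n\log K+4\log(2/\delta)$ and
$$\mathcal G=\big\{\xi:\ \max_i|\xi_i|\le(1+\eta)\sqrt d,\ \ \max_v|\Pi_v\xi|^2\le B\big\}.$$
Gaussian concentration and a union bound give $\gamma(\mathcal G^c)\le ne^{-\eta^2d/2}+\delta/2$. The set $\mathcal G$ is invariant under admissible permutations.

**Symmetry gives centering.** Fix an $L$-Lipschitz $h$. Let $A_v$ be the set of $\xi\in\mathcal G$ for which $h(x_i)$ rounds to $v_i$ for every $i$, and suppose $\gamma(A_v)>0$. Permutations within groups preserve $A_v$, so its barycenter satisfies $b=\Pi_vb$. Since $|\Pi_v\xi|^2\le B$ throughout $A_v$, convexity gives $|b|^2\le B$.

**Comparison with a permuted copy.** For admissible $\pi$, let $A'=\{(\xi_{\pi(i)})_i:\xi\in A_v\}$. This set has the same measure as $A_v$, and its barycenter has the same norm. Put
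$$t_i=\frac{(|v_i-v_{\pi(i)}|-2\eta)_+}{1+\eta},\qquad\rho_i=1-\frac{t_i^2}{2L^2}\ge1-\frac2{L_0^2}.$$
For $\xi\in A_v$ and $\xi'\in A'$, the Lipschitz property of $h\circ T_{\ell_i}$ and the norm bound in $\mathcal G$ give
$$|\xi_i-\xi_i'|^2\ge\frac{(1+\eta)^2d\,t_i^2}{L^2}\ge(1-\rho_i)\big(|\xi_i|^2+|\xi_i'|^2\big).$$
This is the hypothesis of Lemma A.2. Since $t_i$ is within $4\eta$ of $|v_i-v_{\pi(i)}|$, that lemma gives
$$\log\frac1{\gamma(A_v)}\ge d\sum_i\psi_L(t_i)-CB\ge d\sum_i\psi_L(v_i-v_{\pi(i)})-\frac{C\eta nd}{L^2}-CB.\tag{6}$$

**Conclusion.** Put $Z_h=K^{-n}\sum_v\mathbf 1_{A_v}/\gamma(A_v)$, with value $+\infty$ on any null $A_v$. Then $\mathbb EZ_h\le1$. Apply Lemma A.1 at level $\delta/2$. On $\mathcal G$, the resulting $h$ has a rounded value vector $v$ with $|v_i-f(x_i)|\le2\eta$ and
$$\hat p_\eta+\log(2/\delta)\ge\log\frac1{\gamma(A_v)}-n\log K.$$
Inequality (6) holds for every admissible $\pi$. Replacing $v_i$ by $f(x_i)$ in it costs at most $C\eta nd/L^2$. ∎

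### A.5 Proof of Corollary 5.4

Write $\mathsf W_r$ for the Wasserstein distances. Within each component, $(\mathbb E[y|x]+z,\ \mathbb E[y|x]-z)$ couples the label law with itself. Averaged over components, its mean squared difference is $4\sigma^2$.

The empirical law of $m$ samples in $[-1,1]$ has expected $\mathsf W_1$ error at most $m^{-1/2}$. So the components' empirical label laws have expected error at most $\sqrt{k/n}=o(1)$, when weighted by their sizes. Transfer the couplings to these empirical laws and apply Birkhoff's theorem in each component. With probability $1-o(1)$, this yields an admissible $\pi$ with $\|y-y\circ\pi\|_n\ge2\sigma-o(1)$.

The corresponding norm for the fitted values is smaller by at most $2\sqrt{\mathrm{err}(f)}$. Now apply Theorem 5.3 with $\delta=e^{-n}$, and use $\psi_L(t)\ge t^2/(4L^2)$. ∎

## B. Proof of Theorem 5.5

### B.1 Properties of the rate

For $v\in[-1,1]^n$, write $\Phi_L(v)$ for the value of $\Phi_L$ at the empirical law of $v$.

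**Lemma B.1.** *We have $\Phi_L(v)=\max_\pi\frac1n\sum_i\psi_L(v_i-v_{\pi(i)})$, and*
$$|\Phi_L(\lambda)-\Phi_L(\lambda')|\le\frac C{L^2}\mathsf W_1(\lambda,\lambda'),$$
$$R_\nu(L,\Delta)\le R_{\nu'}(L,\Delta')+\frac C{L^2}\Big(\mathsf W_2(\nu,\nu')+(\sqrt{\Delta'}-\sqrt\Delta)_+\Big).$$

*Proof.* The identity is Birkhoff's theorem. For the first inequality, glue an optimal coupling of $\lambda$ and $\lambda'$ to both sides of a self-coupling.

For the second, take $(Y',V)$ feasible for $(\nu',\Delta')$, and couple $Y\sim\nu$ optimally to $Y'$. Then $\|V-Y\|_2\le\sqrt{\Delta'}+\mathsf W_2(\nu,\nu')$. Move $V$ along the segment toward $Y$ until this distance is at most $\sqrt\Delta$, and use the first inequality. ∎

*Proof of Lemma 5.6.* For a convex function of $V-V'$, the coupling that pairs opposite quantiles maximizes the expectation (Cambanis et al., 1976). This proves part 1.

If $\nu$ is symmetric, couple two copies of a feasible pair $(Y,V)$ so that $Y'=-Y$. For sign labels, Jensen's inequality gives
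$$\mathbb E\psi_L(V-V')\ge\psi_L\big(\mathbb E[Y(V-V')]\big)=\psi_L(2\mathbb E[YV])\ge\psi_L(2-2\sqrt\Delta).$$
For general symmetric $\nu$, we have $\|V-V'\|_2\ge2(\sigma-\sqrt\Delta)$, and $\psi_L(t)=(1+o(1))t^2/(4L^2)$ uniformly as $L\to\infty$. The choice $V=(1-\sqrt\Delta/\sigma)Y$ matches both bounds. ∎

### B.2 Proof of part (a)

Apply Theorem 5.3 with $k=1$, $\delta=e^{-n}$ and fixed $\eta$. The empirical label law tends to $\nu$ in $\mathsf W_2$. By Lemma B.1, on the success event and outside a set of probability $o(1)$, the fitted values satisfy $\Phi_L\ge R_\nu(L,\Delta)-o(L^{-2})$. Also $n+d=o(nd/L^2)$. Hence by (2), with probability at least $q-o(1)$,
$$\iota\ge T:=ndR_\nu(L,\Delta)-(C\eta+o(1))\frac{nd}{L^2}-s\log(1+2WJ/\eta).$$
Therefore $I+1\ge\mathbb E\iota_+\ge(q-o(1))T_+$. We have $R_\nu\le C/L^2$ and $\log(1+2WJ/\eta)=(1+o(1))\log(WJ)$. Rearranging and letting $\eta\to0$ proves (a). ∎

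### B.3 A saturating codebook

**Lemma B.2.** *In the setting of Theorem 5.5, write $R=R_\nu(L,\Delta)$ and fix $\eta\in(0,1)$. For large $d$ there is a family of at most $\exp(ndR+C\eta nd/L^2)$ functions, each $L$-Lipschitz with values in $[-1,1]$, that with probability $1-o(1)$ contains an $f$ with $\sqrt{\mathrm{err}(f)}\le\sqrt\Delta+2\eta$.*

*Proof.* **Allocating information to samples.** Choose a feasible pair $(Y,V)$ with $\Phi_L(\mathrm{law}\,V)\le R+\eta/L^2$. Independently for each $i$, draw from the conditional law of $V$ given $Y=y_i$, and round the result to $v_i\in\Gamma$. With probability $1-o(1)$,
$$\|v-y\|_n\le\sqrt\Delta+2\eta,\qquad\Phi_L(v)\le R+C\eta/L^2.$$

Duality for the assignment problem gives numbers with $\alpha_i+\alpha'_j\ge\psi_L(v_i-v_j)$ for all $i,j$, and $\sum_i(\alpha_i+\alpha'_i)=n\Phi_L(v)$. In particular $\alpha_i+\alpha_i'\ge0$. Truncate this sum at $2\psi_L(2)$, add $\eta/L^2$, and round up to a multiple of $\eta/L^2$. The results $r_i$ are at most $C$, lie in a fixed set of size $C/\eta$, and satisfy
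$$r_i+r_j\ge2\psi_L(v_i-v_j)+\frac{2\eta}{L^2},\qquad\sum_ir_i\le n\Big(R+\frac{C\eta}{L^2}\Big).\tag{7}$$
Put $b_i=e^{-r_i}$ and $a_i=\sqrt{1-b_i^2}$. Then $b_i\ge1/C$, and (7) gives
$$2-2b_ib_j\ge\frac{(v_i-v_j)^2+\eta/C}{L^2}.\tag{8}$$

**Describing each covariate.** For each $i$, draw in advance an independent sequence of uniform unit vectors. Let $u_i$ be the first whose inner product with $x_i/|x_i|$ lies in $[a_i,a_i+1/d]$. This inner product has density at least $C^{-1}\sqrt d\,(1-t^2)^{(d-3)/2}$. Each trial thus succeeds with probability at least $e^{-dr_i}/(C\sqrt d)$. With probability $1-o(1)$, every $u_i$ has index at most $nd\,e^{dr_i}$.

Given $v$, the pairs $(x_i,u_i)$ are independent and each $u_i$ is uniform. Put $\zeta=10\sqrt{\log(nd)/d}=o(1/L)$. With probability $1-o(1)$, all of $\big||x_i|-1\big|$, $|\langle x_i,u_j\rangle|$ and $|\langle u_i,u_j\rangle|$ for $i\ne j$ are at most $\zeta/2$. Then $x_i$ belongs to
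$$\Omega_i=\big\{x:\ \big||x|-1\big|\le\zeta,\ \ |\langle x,u_i\rangle-a_i|\le\zeta,\ \ |\langle x,u_j\rangle|\le\zeta\ \text{ for all }j\ne i\big\}.$$

**Separating the cells.** For $i\ne j$, apply Gram–Schmidt to $u_i,u_j$. Send $x$ to its two coordinates in this basis and its distance from their plane. This map into $\mathbb R^3$ is $1$-Lipschitz. Because $b_i,b_j\ge1/C$, it sends $\Omega_i$ to within $C\zeta$ of $(a_i,0,b_i)$, and $\Omega_j$ to within $C\zeta$ of $(0,a_j,b_j)$. By (8), for large $d$,
$$\mathrm{dist}(\Omega_i,\Omega_j)\ge\sqrt{2-2b_ib_j}-C\zeta>|v_i-v_j|/L.$$
It follows that
$$f(x)=\min\Big\{1,\ \min_i\big(v_i+L\,\mathrm{dist}(x,\Omega_i)\big)\Big\}$$
is $L$-Lipschitz, takes values in $[-1,1]$, and satisfies $f(x_i)=v_i$.

**Counting.** Given the sequences, $f$ is determined by $v$, $r$ and the $n$ indices. By (7), the number of possibilities is at most $(C/\eta)^{2n}(nd)^n\exp(ndR+C\eta nd/L^2)$. The first two factors are $\exp(o(nd/L^2))$. By averaging, some fixed choice of the sequences succeeds with probability $1-o(1)$. ∎

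### B.4 Proof of part (b)

Let $\eta\to0$ slowly in Lemma B.2. Put $N_1=\lfloor e^{I/q}\rfloor$ and $p=sN_1$. Use $N_1$ masks, supported on disjoint blocks of $s$ coordinates.

In each block, take a maximal $2/J$-separated subset of the ball of radius $W/2$ that contains the origin, and remove the origin. By volume, at least $N_2=(WJ/4)^s-1$ points remain. Their union $\mathcal W$ over all blocks is $2/J$-separated and has diameter at most $W$. So every assignment of $[-1,1]$-valued functions to $\mathcal W$ satisfies (1).

Since $\log(N_1N_2)\ge(1-o(1))P$, we can assign the whole codebook to $\mathcal W$. The learner tosses an independent coin with heads probability $q$. On heads it outputs the codeword of least training error, together with its mask. On tails it makes a fixed output. It succeeds with probability at least $q-o(1)$, and
$$I(\mathbf m;\mathcal D)\le I(\mathbf m;\mathcal D\mid\text{coin})\le q\log N_1\le I.\qquad∎$$

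## C. Proof of Theorem 6.1

All estimates below hold with probability $1-o(1)$, uniformly over samples $i\ne i'$. Put $\hat x_i=x_i/|x_i|$, $h_{ij}=\langle g_j,\hat x_i\rangle$ and $h_i=(h_{ij})_{j\le M}$. Gaussian tail bounds give $\tau^2=(2+o(1))\log(M/\kappa)=\Theta(\log d)$, as well as
$$\big||x_i|-1\big|+|\langle\hat x_i,\hat x_{i'}\rangle|=o(d^{-1/3}),\qquad\max_j|h_{ij}|=O(\tau),$$
$$|h_i|^2=(1+o(1))M,\qquad\langle h_i,h_{i'}\rangle=o(M).$$

### C.1 Different samples activate different units

At initialization, the *winner* for sample $i$ in group $\pm$ is the index $u$ maximizing $\langle a_u^\pm,h_i\rangle$. The sign vectors $a_u^\pm$ are distinct with probability $1-o(1)$, and the winners are then almost surely unique.

We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). It states that a sum of independent centered variables, each bounded by $a$ and with total variance $b^2$, exceeds $t$ with probability at least $e^{-(1+o(1))t^2/(2b^2)}$, provided $t/b\to\infty$ and $ta/b^2\to0$.

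Condition on the $h_i$ and take $t^2=\frac32M\log N$. A given unit exceeds $t$ on sample $i$ with probability at least $N^{-0.9}$. So all winners exceed $t$, except with probability $2ne^{-N^{0.1}}$. By Hoeffding's inequality applied to $h_i+h_{i'}$, a given unit exceeds $t$ on both $i$ and $i'$ with probability at most $N^{-1.4}$. Since $n^2N^{-0.4}\to0$, all winners are distinct.

### C.2 The mask

Initially $|f(x_i)|=O(\beta M\tau)=o(d^{-1/3})$. The residual $e_i=y_i-f(x_i)$ therefore has sign $y_i$, and $\omega_i=|e_i||x_i|$ equals $1+o(d^{-1/3})$. For the winners of sample $i$,
$$\partial\mathcal L/\partial a^\pm_{uj}=\mp\beta\,y_i\,\omega_i\,h_{ij}.$$
All other derivatives vanish. Distinct pairs $(i,j)$ almost surely have distinct scores. Hence SNIP keeps the same set $S_i$ of features for both winners of sample $i$. This set consists of the $\kappa_i$ largest entries of $|h_i|$, where $\sum_i\kappa_i=n\kappa$.

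Because $\kappa\gg\log d$, Bernstein's inequality shows that a binomial variable of mean $O(\kappa)$ is within $o(\kappa)$ of its mean, except with probability smaller than every power of $1/d$. We use this three times, conditionally on the covariates. Let $\theta>0$ be fixed and arbitrarily small.

1. Define $\tau_\pm$ by $M\,\mathbb P(|\mathsf N(0,1)|\ge\tau_\pm)=(1\mp\theta)\kappa$. Multiplying these thresholds by $1\pm d^{-1/3}$ changes the tails by a factor $1+o(1)$. Thus each sample has $(1\mp\theta+o(1))\kappa$ indices with $\omega_i|h_{ij}|\ge\tau_\pm$, and the SNIP cutoff lies between $\beta\tau_-$ and $\beta\tau_+$. It follows that $\kappa_i=(1+o(1))\kappa$, and that $|h_{ij}|\ge(1-o(1))\tau$ on $S_i$.
2. Only $o(\kappa)$ indices have $|h_{ij}|\ge(1+\theta)\tau$, and all entries are $O(\tau)$. Therefore $H_i:=\sum_{j\in S_i}|h_{ij}|=(1+o(1))\kappa\tau$.
3. Both $|h_{ij}|$ and $|h_{i'j}|$ exceed $0.9\tau$ with probability at most $4e^{-(0.81-o(1))\tau^2}=o(\kappa/M)$. Therefore $|S_i\cap S_{i'}|=o(\kappa)$.

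### C.3 Fit and Lipschitz constant

Put $w_i=\sum_{j\in S_i}\mathrm{sign}(h_{ij})g_j$. Fully pruned units output zero, so the final network is
$$f(x)=\frac1{\kappa\tau}\Big(\max_i\big(y_i\langle w_i,x\rangle\big)_+-\max_i\big(-y_i\langle w_i,x\rangle\big)_+\Big).$$

The sizes $\kappa_i$ depend on the whole initialization. We therefore prove the next two estimates for all deterministic sizes in $[\kappa/2,2\kappa]$, with a union bound over the polynomially many choices.

- Given the covariates and $h_i$, the vector $w_i-H_i\hat x_i$ is $\sqrt{\kappa_i}$ times a standard Gaussian vector in $x_i^\perp$. Its squared norm is $(1+o(1))\kappa_id$. Its projection onto $\mathrm{span}(x_i,x_{i'})$ has norm $O(\sqrt{\kappa\log d})=o(\kappa\tau)$.
- Given also $h_{i'}$, the parts of $w_i,w_{i'}$ orthogonal to this span consist of $d-2$ independent centered Gaussian pairs. Each pair has variances at most $2\kappa$ and covariance at most $|S_i\cap S_{i'}|$ in absolute value. By Bernstein's inequality, their inner product is at most $d|S_i\cap S_{i'}|+O(\kappa\sqrt{d\log d})$ in absolute value.

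Combining these with Section C.2 gives
$$\langle w_i,x_i\rangle=(1+o(1))\kappa\tau,\qquad\langle w_i,x_{i'}\rangle=o(\kappa\tau),$$
$$|w_i|^2=(1+o(1))(\kappa^2\tau^2+\kappa d),\qquad\langle w_i,w_{i'}\rangle=o(\kappa^2\tau^2+\kappa d).$$
The first line shows that $f(x_i)=y_i+o(1)$.

The function $f$ is continuous and piecewise linear, and no index is positive in both maxima. So almost everywhere $\kappa\tau\nabla f$ equals $0$, some $y_iw_i$, or some $y_iw_i+y_{i'}w_{i'}$ with $i\ne i'$. The second line then gives
$$\mathrm{Lip}(f)^2\le(2+o(1))\Big(1+\frac d{\kappa\tau^2}\Big)=(1+o(1))\Big(2+\frac{nd}P\Big).$$

### C.4 Information in the mask

With probability $1-o(1)$, the mask is specified by $2n$ winners and a subset of $[n]\times[M]$ of size $n\kappa$. In all cases it takes one of at most $(2NM)^s$ values. Its entropy is therefore at most
$$\log2+2n\log N+n\kappa\log(eM/\kappa)+o(1)\,s\log(2NM)=(1+o(1))P.$$
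Together with $s=o(P)$, this proves the upper bound on the effective parameter count.

Now suppose $d\ll P\ll nd$. Conditionally on the initialization, apply Theorem 5.3 with $\delta=e^{-n}$, with $\eta\to0$ slowly, and with the bound $L^2=(1+o(1))nd/P$ just proved. Each mask allows at most $2^s$ functions. Choose $\pi$ to match all but $o(n)$ samples with samples of the opposite label. Then $\iota\ge(1-o(1))P$ with probability $1-o(1)$. Since $\mathbb E\iota_-\le1$, we conclude that $I(\mathbf m;\mathcal D\mid\mathrm{init})\ge(1-o(1))P$. ∎
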